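# Smoothness and Linear Surrogate Regret Cost $\log_2\log K$ Dimensions in Ordinal Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional Fenchel–Young losses give every discrete target a convex smooth surrogate with a linear regret bound. Their score dimension, however, is at least the affine dimension of the loss matrix. We determine how far it can be lowered for the absolute loss on $K$ ordered labels, where that construction needs $K-1$ scores and a non-smooth surrogate needs one. We measure a surrogate by the scale-invariant product of its regret constant, its smoothness constant, and the squared diameter of a set of optimal scores. The best possible product in dimension $d$ is of order $K^{2^{-(1+o(1))d}}$. Thus smoothness and linear regret conflict quantitatively in every fixed dimension, and $(1+o(1))\log_2\log K$ dimensions are necessary and sufficient to keep the product bounded. The lower bound covers all convex smooth losses and all prediction links. The construction is a sum of Huber functions along a tree, restricted to a low-dimensional affine subspace that contains a minimizer of every conditional risk.

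## 1 Introduction

A discrete target loss $\ell$ is usually minimized through a convex surrogate $L(\theta,y)$ with a score $\theta\in\mathbb R^d$, followed by a prediction link $\varphi$. Smoothness of $L$ speeds up optimization, and a linear surrogate regret bound

$$\mathtt{Regret}_\ell(\varphi(\theta),\eta)\le C\,\mathtt{Regret}_L(\theta,\eta)\tag{1}$$

passes this speed on to the target. Earlier results suggested that the two properties conflict [9, 13]. Cao, Bao, Feng, and An [4] showed that they can hold together for every discrete target.

Their construction is linear in an encoding of the label, which can make the score long. Ordinal regression with the absolute loss is an extreme case. A convolutional Fenchel–Young loss needs $d\ge K-1$, whereas the non-smooth loss $|\theta-y|$ satisfies (1) with $d=1$. We ask how much of this gap is the price of smoothness.

The answer must account for the constants, since rescaling $L$ or $\theta$ changes them. If $L$ is $\beta$-smooth and optimal scores can be found in a set of diameter $D$, the invariant quantity is $\kappa=C\beta D^2$. Accelerated gradient descent on a conditional risk, started in that set, has target regret $\mathcal O(\kappa/T^2)$ after $T$ steps [15]. The losses of [4] achieve $\kappa=\mathcal O(1)$ for ordinal regression. We show that the same guarantee is available in a doubly exponentially smaller dimension, and no smaller.

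**Theorem 1 (Informal version of Theorem 12).** *For the absolute loss on $K$ labels, the least dimension of a convex smooth surrogate with a linear regret bound and bounded $\kappa$ is $(1+o(1))\log_2\log K$. In any fixed dimension, $\kappa$ grows polynomially in $K$.*

Both directions express one fact: an additional coordinate roughly squares the number of labels that can be resolved. Section 3.1 builds a loss on a tree whose width nearly squares at each level. Sections 3.2 and 3.3 bound its smoothness and regret constants. Section 3.4 proves that no loss can do essentially better. Section 4 treats quantile losses and continuous labels.

### 1.1 Related Works

**Smooth surrogates with linear regret.** Frongillo and Waggoner [9] prove linear bounds for polyhedral losses and a square-root barrier for smooth, locally strongly convex losses. Mahdavi et al. [13] study the cost of smoothing a binary hinge loss. Besides [4], the linear-core losses of Mohri and Zhong [14] combine smoothness with linear bounds, using one score per class. The idea of assessing regret bounds together with optimization constants is taken from Osokin et al. [17].

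**Dimension in ordinal regression.** The absolute loss has convex calibration dimension one [19], and its standard surrogates are analyzed in [18]. Khurana et al. [12] give a calibrated one-dimensional differentiable surrogate of Huber type. The depth-one case of our construction is of this kind. Finocchiaro et al. [6] study one-dimensional smoothing for strongly orderable targets. We know of no earlier surrogate for the absolute loss with bounded $\kappa$ and $d=o(K)$, and of no earlier lower bound relating $\kappa$ to $d$.

**Smoothing and order embeddings.** We use the Huber function [10], which is the basic instance of Nesterov smoothing [16]. To reduce the dimension, we start from the known representation of a linear order with inverse-logarithmic margin [3, 7] and a random projection [11]. Reusing coordinates across scales goes back to Assouad [2]. We combine scales by the group law of the Heisenberg group, whose vertical curves [1] are a continuous analogue of our codes.

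## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Norms are Euclidean, and all constants in $\mathcal O(\cdot)$ are absolute. On $\mathbb R^{2k}=\mathbb R^k\times\mathbb R^k$, let

$$\omega((x,x'),(y,y'))=\langle x,y'\rangle-\langle x',y\rangle .$$

This form is skew-symmetric and satisfies $|\omega(u,v)|\le\|u\|\|v\|$.

### 2.1 Ordinal Regression and Regrets

Labels and predictions belong to $[K]$, where $K\ge2$. With $m=K-1$, the target loss is

$$\ell(t,y)=|t-y|/m .$$

For a label distribution $\eta$, let $R_\ell(t,\eta)=\mathbb E_{y\sim\eta}\ell(t,y)$ and $R_L(\theta,\eta)=\mathbb E_{y\sim\eta}L(\theta,y)$. Each regret is the corresponding risk minus its infimum over the first argument. The minimizers of $R_\ell(\cdot,\eta)$ are the medians of $\eta$.

### 2.2 Conditioning of a Surrogate

A function is *$\beta$-smooth* if its gradient is $\beta$-Lipschitz. A convex $\beta$-smooth function $f$ on a Euclidean space satisfies [15, Theorem 2.1.5]

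$$\langle\nabla f(\theta)-\nabla f(\theta'),\theta-\theta'\rangle\ge\beta^{-1}\|\nabla f(\theta)-\nabla f(\theta')\|^2 .\tag{2}$$

**Definition 2 (Conditioning).** A loss $L:\mathbb R^d\times[K]\to\mathbb R$ and a link $\varphi:\mathbb R^d\to[K]$ form a *$(C,\beta,D)$-surrogate* if:

1. each $L(\cdot,y)$ is convex and $\beta$-smooth;
2. some compact convex set $\Theta$ of diameter at most $D$ contains a minimizer of $R_L(\cdot,\eta)$ for every $\eta$;
3. inequality (1) holds for all $\theta$ and $\eta$.

Its *conditioning* is $\kappa=C\beta D^2$. The infimum of $\kappa$ in dimension $d$ is denoted by $\kappa^*(K,d)$.

## 3 Optimal Dimension of Convex Smooth Surrogates with Linear Regret

We give the construction first and the lower bound second. The proofs are in Appendix A.

### 3.1 Construction

Fix integers $r,\nu\ge1$. For $l\ge1$, put

$$\alpha_l=\tfrac1{50}l^{-1/4},\qquad \epsilon_l=2^{-l-2},\qquad N_0=0,\quad N_1=\nu,\quad N_{l+1}=\lceil(2-20\alpha_l)N_l\rceil .\tag{3}$$

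Consider an ordered tree of depth $r$ with $n_l=2^{N_l}$ nodes at level $l$, in which each node at level $l-1$ has $b_l=n_l/n_{l-1}\ge2$ children. The nodes of a level are ordered from left to right, and the $n=n_r$ leaves are identified with $[n]$. The root is $\varnothing$. A node $I$ has parent $I^-$ and level-$l$ ancestor $I_l$, which may be $I$ itself.

The first ingredient is a short code that compares a node with the nodes of every higher level at once.

**Lemma 3 (Order code).** *There are an integer $k=\mathcal O(r^{3/4})$, with $k=0$ when $r=1$, and numbers $E_l\ge2$ for $l\in[r-1]$ satisfying*

$$\log_2E_l\le8\alpha_lN_l+\mathcal O(l^2),\tag{4}$$

*with the following property. Each non-root internal node $I$ can be given $P_I\in\mathbb R^{2k}$ and $\chi_I\in\mathbb R$, with $\|P_I\|,|\chi_I|\le2$, so that for $I$ at level $l\in[r-1]$ and $J$ at level $r-1$, the number*

$$g(I,J)=\tfrac12E_l\bigl(\omega(P_I,P_J)+\chi_I-\chi_J\bigr)$$

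*satisfies:*

- *(a) $|g|\le E_l$, and $|g|\le\epsilon_l$ if $I=J_l$.*
- *(b) If $I<J_l$, then $g\ge1-\epsilon_l$. If moreover $I$ is a sibling of $J_l$ at $\Delta$ places from it, then $g\le\Delta+\epsilon_l$.*
- *(c) If $I>J_l$, then the bounds in (b) hold for $-g$.*

Next we place the tree on the real line. Set $E_r=0$ and $h_r=1/(2n)$. For $l=r,\dots,1$, define

$$\mu_l=\frac{2h_l}{1-2\epsilon_l},\qquad \sigma_l=\epsilon_l\mu_l,\qquad s_l=\mu_l+4\sigma_l,\qquad h_{l-1}=\frac{b_ls_l}{2}+\mu_lE_l .\tag{5}$$

Note that $\mu_l=2h_l+2\sigma_l$. The root has center $c_\varnothing=0$. If $I$ is at level $l$ and is the $i$-th child of its parent, its center is $c_I=c_{I^-}+(i-\frac{b_l+1}2)s_l$.

**Definition 4 (Tree Huber loss).** Give each internal node a real variable $z_I$, and fix $z_y=c_y$ at each leaf. Let $\delta_I(z)=z_{I^-}-z_I$, and define

$$\mathcal T(z,y)=\sum_{l=1}^rH_l(\delta_{y_l}(z)),\qquad H_l(x)=\max_{|f|\le1}\bigl(fx-\tfrac12\sigma_lf^2\bigr).$$

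This loss has many variables. The order code replaces them by one variable per level and one vector shared by all levels.

**Definition 5 (Coded tree Huber loss and link).** Suppose $n\ge K$, and let $w=\lfloor n/K\rfloor$. For $\theta=(p,\xi_0,\dots,\xi_{r-1})\in\mathbb R^{2k+r}$, set $z_\varnothing(\theta)=h_0\xi_0$. For $I$ at level $l\in[r-1]$, set

$$z_I(\theta)=c_I+\tfrac12\mu_lE_l\bigl(\omega(P_I,p)+\chi_I+2^{l+2}\xi_l\bigr).\tag{6}$$

The surrogate is $L(\theta,y)=\mathcal T(z(\theta),wy)$. For a leaf $y$, let

$$U_y(\theta)=\sum_{l=1}^r\bigl(-\delta_{y_l}(z(\theta))-\sigma_l\bigr)_+,\qquad \hat t(\theta)=\max_{y\in\{w,2w,\dots,Kw\}}\bigl(y-nU_y(\theta)\bigr).$$

The link $\varphi(\theta)$ is an element of $[K]$ nearest to $\hat t(\theta)/w$.

### 3.2 Convexity and Smoothness

Each $L(\cdot,y)$ is a sum of $r$ Huber functions of affine forms. The Huber functions deep in the tree have large curvature, but their arguments depend only weakly on $\theta$. Level $l$ contributes roughly $n_{l+1}/n_l^2$ to the smoothness constant, which is why the width can nearly square.

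**Lemma 6 (Smoothness).** *Each $L(\cdot,y)$ is convex and $\mathcal O(2^\nu)$-smooth, uniformly in $r$.*

### 3.3 Linear Surrogate Regret Bounds

Let $\eta$ be a distribution on the leaves, and let $\eta(I)$ be its mass below $I$. Choose a median $x$ with $\eta_x>0$. Set $f_y=1$ for $y<x$ and $f_y=-1$ for $y>x$. Since $x$ is a median, we can choose $f_x\in[-1,1]$ with $\sum_y\eta_yf_y=0$.

For $I$ at level $l\ge1$, set $f_I=1$ if $I<x_l$ and $f_I=-1$ if $I>x_l$. Let $f_{x_l}$ be the $\eta$-average of $f_y$ below $x_l$. In all cases,

$$\eta(I)f_I=\sum_{y:\,y_l=I}\eta_yf_y .\tag{7}$$

Call $z$ an *equilibrium* for $\eta$ if, at every level $l\in[r]$,

$$\delta_{x_l}(z)=\sigma_lf_{x_l},\qquad f_I\,\delta_I(z)\ge\sigma_l\quad\text{for all other }I\text{ at level }l .\tag{8}$$

There is only one equation per level. The coordinates $\xi_l$ solve these equations, and the shared vector $p$ takes care of all the inequalities.

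**Lemma 7 (Equilibria are reachable).** *For every $\eta$, there is $\theta$ with $\|\theta\|\le5/2$ such that $z(\theta)$ is an equilibrium.*

An equilibrium minimizes the risk of $\mathcal T$ over all $z$. Hence the restriction (6) leaves the Bayes risk unchanged, and the regret can be computed on the tree.

**Theorem 8 (Linear surrogate regret bound).** *The pair $(L,\varphi)$ of Definition 5 is an $(8,\mathcal O(2^\nu),5)$-surrogate of dimension $r+\mathcal O(r^{3/4})$.*

### 3.4 Lower Bound

Now let $(L,\varphi)$ be any $(C,\beta,D)$-surrogate. Put $\Lambda=m\kappa$ and $L_y=Cm\,L(\cdot,y)$, and let $L_\eta=\sum_y\eta_yL_y$. These functions are $(\Lambda/D^2)$-smooth.

For labels $a<b$ and a non-empty compact convex $M\subseteq\Theta$, call $(M,[a,b])$ *admissible* if

$$m\,\mathtt{Regret}_\ell(\varphi(\theta),\eta)\le L_\eta(\theta)-\min_ML_\eta\tag{9}$$

for all $\theta\in M$ and all $\eta$ supported on $[a,b]$. The pair $(\Theta,[1,K])$ is admissible.

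**Lemma 9 (Restriction).** *Let $(M,[a,b])$ be admissible, let $a\le a'<b'\le b$, and let $M'=\operatorname{argmin}_M(L_{a'}+L_{b'})$. Then $(M',[a',b'])$ is admissible.*

This step uses the linearity of (1): the constant survives the restriction unchanged. If all restrictions to short intervals kept the dimension of $M$, many gradients would have to reverse, one after another, along a single direction. Smoothness forbids this.

**Lemma 10 (Dimension drop).** *If $(M,[a,b])$ is admissible and $(b-a)^2\ge3\Lambda$, there is an admissible $(M',[a',b'])$ with*

$$\dim M'<\dim M,\qquad b'-a'\ge(b-a)^2/(3\Lambda).$$

A single point cannot be admissible, so Lemma 10 cannot be applied $d$ times.

**Theorem 11 (Lower bound).** *Every $(C,\beta,D)$-surrogate of dimension $d$ satisfies*

$$C\beta D^2>\tfrac13(K-1)^{1/(2^d-1)} .$$

*This remains true for real-valued links, and for randomized links with the expected target regret in (1).*

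Combining Theorems 8 and 11 gives our main result.

**Theorem 12 (Main result).** *There is an absolute constant $A$ such that, for all $K\ge2$ and $d\ge1$,*

$$\tfrac13(K-1)^{1/(2^d-1)}\le\kappa^*(K,d)\le A\,K^{2^{-d+Ad^{3/4}}} .$$

*Consequently, for each fixed $\kappa\ge2A$ and $K\to\infty$, the least dimension of a surrogate with conditioning at most $\kappa$ is*

$$\log_2\log_2K+\mathcal O\bigl((\log\log K)^{3/4}\bigr).$$

*In one dimension, $\kappa^*(K,1)=\Theta(K)$.*

## 4 Examples

The proofs for this section are in Appendix B. We first make the comparison with [4] precise. Their scores have the dimension $d$ of a decomposition $\ell(t,y)=\langle\rho(y),\ell^\rho(t)\rangle+c(y)$.

**Proposition 13 (Convolutional Fenchel–Young losses).** *Every such decomposition of the absolute loss has $d\ge K-1$. For $d=K-1$, some convolutional Fenchel–Young loss, with a suitable link, has $\kappa\le18$.*

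The upper bound extends to every convex Lipschitz target on a line, including the quantile losses.

**Corollary 14 (Convex ordinal targets).** *Let $\ell'(t,y')$ be a target with predictions $t\in[K]$ and any finite label set. Suppose it is convex in $t$ and $|\ell'(t+1,y')-\ell'(t,y')|\le1/m$. Then the upper bound of Theorem 12 holds for $\ell'$.*

Finally, the restriction to discrete targets in [4] cannot be dropped.

**Corollary 15 (Continuous labels).** *The loss $|t-y|$ on $[0,1]^2$ has no $(C,\beta,D)$-surrogate in any finite dimension. If an additive error $\varepsilon$ is allowed in (1), then $\kappa=\mathcal O(1)$ is achievable in dimension $(1+o(1))\log_2\log(1/\varepsilon)$ as $\varepsilon\to0$.*

For comparison, Huber smoothing with error $\varepsilon$ has smoothness constant of order $1/\varepsilon$.

## 5 Discussion

**Probability estimation.** For this target, the losses of [4] also recover $\eta$, and ours do not. For that purpose their dimension is optimal. If $d<K-1$ and $\theta$ is optimal for a fully supported $\eta$, the $d$ equations $\sum_y\eta'_y\nabla L(\theta,y)=0$ have other solutions $\eta'$ in the simplex.

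**Scope of the upper bound.** The absolute constants in our construction are very large, so it determines an asymptotic limit and is not a proposal for practice. Conditioning concerns conditional risks. It does not measure how well a given hypothesis class approximates the optimal score function.

**Remaining gaps.** The second-order term in Theorem 12 is open. Our lower bound uses the exact inequality (1), and we do not prove a matching bound for the approximate version in Corollary 15.

## 6 Conclusion

For ordinal regression, convexity, smoothness, and linear regret can be combined with bounded conditioning using about $\log_2\log K$ scores in place of $K-1$. No convex loss can do so with asymptotically fewer. In every fixed dimension, the conditioning must grow polynomially with the number of labels.

## References

[1] G. Antonelli and R. Young. Vertical curves and vertical fibers in the Heisenberg group. Preprint, 2024.

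[2] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 1983.

[3] S. Ben-David, N. Eiron, and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *JMLR*, 2002.

[4] Y. Cao, H. Bao, L. Feng, and B. An. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel–Young losses. *NeurIPS*, 2025.

[5] S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 2003.

[6] J. Finocchiaro, V. Ganson, and D. Khurana. Smoothed elicitation complexity for approximate $\Gamma$-calibration of discrete classification tasks. arXiv:2605.23017, 2026.

[7] J. Forster, N. Schmitt, H. U. Simon, and T. Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning*, 2003.

[8] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

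[9] R. Frongillo and B. Waggoner. Surrogate regret bounds for polyhedral losses. *NeurIPS*, 2021.

[10] P. J. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 1964.

[11] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.

[12] D. Khurana, A. Thilagar, D. Kimpara, and R. Frongillo. Consistency conditions for differentiable surrogate losses. arXiv:2505.13760, 2025.

[13] M. Mahdavi, L. Zhang, and R. Jin. Binary excess risk for smooth convex surrogates. Preprint, 2014.

[14] M. Mohri and Y. Zhong. Linear-core surrogates: Smooth loss functions with linear rates for classification and structured prediction. arXiv:2604.27742, 2026.

[15] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[16] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.

[17] A. Osokin, F. Bach, and S. Lacoste-Julien. On structured prediction theory with calibrated convex surrogate losses. *NeurIPS*, 2017.

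[18] F. Pedregosa, F. Bach, and A. Gramfort. On the consistency of ordinal regression methods. *JMLR*, 2017.

[19] H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.

## A Deferred Proofs in Section 3

### A.1 Proof of Lemma 3

We need two auxiliary lemmas. The first lets different levels share coordinates.

**Lemma 16 (Common prefixes cancel).** *In a finite rooted tree, give each non-root node $I$ a vector $u_I\in\mathbb R^{2k}$. Suppose $|\omega(u_I,u_J)|\le a_ia_j$ whenever $I,J$ have levels $i,j$, where $0<a_{l+1}\le a_l/2$ for all $l$. Summing along the path to $I$, define*

$$P_I=\sum_ju_{I_j},\qquad \chi_I=\sum_{i<j}\omega(u_{I_i},u_{I_j}),\qquad F(I,J)=\omega(P_I,P_J)+\chi_I-\chi_J .$$

*If $I,J$ have levels at least $l$ and $I_{l-1}=J_{l-1}$, then*

$$|F(I,J)-\omega(u_{I_l},u_{J_l})|\le12a_la_{l+1}.$$

*Proof.* Let $W=P_{I_{l-1}}$, and let primes denote sums restricted to levels at least $l$. Then

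$$P_I=W+P'_I,\qquad \chi_I=\chi_{I_{l-1}}+\omega(W,P'_I)+\chi'_I,$$

and likewise for $J$. Skew-symmetry gives $F(I,J)=\omega(P'_I,P'_J)+\chi'_I-\chi'_J$.

Put $s=\sum_{j>l}a_j\le2a_{l+1}\le a_l$. The first term differs from $\omega(u_{I_l},u_{J_l})$ by at most $2a_ls+s^2$. Each of the other two has absolute value at most $a_ls+s^2/2$. The total is at most $6a_ls\le12a_la_{l+1}$. ∎

**Lemma 17 (Code for one level).** *For $\alpha\in(0,1]$ and $b\ge2$, there are $k=\mathcal O(\alpha^{-3})$ and $v_1,\dots,v_b\in\mathbb R^{2k}$ such that $\|v_i\|^2\le18kb^\alpha$ and*

$$1\le\omega(v_i,v_j)\le j-i\qquad\text{for }i<j .$$

*Proof.* We will twice use the following identity. If $G_{ij}=\langle x_i,x'_j\rangle$ and $v_i=(x_i,x'_i)/\sqrt2$, then

$$\omega(v_i,v_j)=(G_{ij}-G_{ji})/2 .\tag{10}$$

*Step 1: one digit.* Let $q=\lceil12/\alpha\rceil$ and $B=2^q$. Index coordinates by the non-root nodes of a complete binary tree with leaves $[B]$. Let $x'_j$ be the indicator of the path to $j$. Let $x_i$ equal $+1$ on the right siblings and $-1$ on the left siblings of nodes on the path to $i$, and $0$ elsewhere. Then $\langle x_i,x'_j\rangle=\operatorname{sign}(j-i)$, and all these vectors have squared norm $q$.

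By the Johnson–Lindenstrauss lemma [5, 11], any $N$ unit vectors can be mapped into dimension $\mathcal O(\varepsilon^{-2}\log N)$ while changing each inner product by at most $\varepsilon$. Take $N=2B$ and $\varepsilon=1/(4q)$, and apply (10). We obtain $\bar v_1,\dots,\bar v_B\in\mathbb R^{2k'}$ with $k'=\mathcal O(q^3)$ and

$$|\omega(\bar v_i,\bar v_j)-\operatorname{sign}(j-i)|\le1/4 .$$

*Step 2: many digits.* Let $p$ be least with $B^p\ge4b+3$, and put $\lambda=2^{12}\le B^\alpha$. Then $\lambda^{p-1}\le(4b+3)^\alpha\le6b^\alpha$.

In the $B$-ary tree of depth $p$, give each $i$-th child at level $l$ the vector $64^{-l}\bar v_i$. Lemma 16 applies with $a_l=\sqrt{5/4}\,64^{-l}$, and its error is $\frac{15}{64}\lambda^{-l}$. On the leaves, $Q=2\lambda^pF$ is a skew-symmetric matrix of rank at most $2k'+2$. If the paths to leaves $x<x'$ first differ at level $l$, put $\varrho(x,x')=\lambda^{p-l}$. Then

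$$\varrho(x,x')\le Q(x,x')\le3\varrho(x,x'),\qquad \varrho(x,x')=\max_{x\le i<x'}\varrho(i,i+1).\tag{11}$$

*Step 3: interpolation.* Place leaf $x$ at $\zeta_x=\sum_{i<x}\varrho(i,i+1)$. These points divide an interval containing $[0,4b+2]$ into cells. Extend $Q$ to a function $\bar Q$ on the square of this interval by linear interpolation in each argument. This preserves skew-symmetry and the rank bound. We claim that for $s\le t$,

$$\min\{1,(t-s)/2\}\le\bar Q(s,t)\le\min\{3(t-s),18b^\alpha\}.\tag{12}$$

If $s,t\in[\zeta_x,\zeta_{x+1}]$, then $\bar Q(s,t)=(t-s)Q(x,x+1)/\varrho(x,x+1)$, and (12) follows from (11).

Otherwise, $\bar Q(s,t)$ is a weighted average of four entries $Q(x,x')$ with $x\le x'$, and $t-s$ is the same average of the numbers $\zeta_{x'}-\zeta_x$. By (11), each entry is at most $\min\{3(\zeta_{x'}-\zeta_x),18b^\alpha\}$. For adjacent cells we have $x'-x\le2$, so each entry is at least $(\zeta_{x'}-\zeta_x)/2$. For non-adjacent cells, each entry is at least $1$. This proves (12).

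*Step 4: removing the constants.* We build a $b\times b$ matrix $G$, treating the row indices in each residue class modulo $36$ separately. Put $t_i=4\lceil i/36\rceil$.

Fix a non-empty class and a column $j$, and let $i_0$ be a member of the class nearest to $j$. By (12) and continuity, there is $t\in[t_{i_0}-2,t_{i_0}+2]$ with $\bar Q(t_{i_0},t)=\operatorname{sign}(j-i_0)$. Set $G_{ij}=\bar Q(t_i,t)$ for all $i$ in the class.

Suppose $|i-i_0|=36\Delta>0$. Then $j-i$ and $t-t_i$ have the same sign. Also $|j-i|\ge18\Delta$ and $2\le|t-t_i|\le6\Delta$. Together with the case $i=i_0$, (12) gives

$$1\le\operatorname{sign}(j-i)\,G_{ij}\le|j-i|\quad(i\ne j),\qquad |G_{ij}|\le18b^\alpha .$$

The rank of $G$ is at most $k=36(2k'+2)$.

Among the rows of $G$, choose a basis of the row space of maximal volume. By Cramer's rule, every row is a combination of this basis with coefficients in $[-1,1]$. After rescaling the two factors, $G_{ij}=\langle x_i,x'_j\rangle$ in $\mathbb R^k$ with $\|x_i\|^2,\|x'_j\|^2\le18kb^\alpha$. Now apply (10). ∎

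*Proof of Lemma 3.* There is nothing to prove if $r=1$. For $l\in[r-1]$, let $v^l_1,\dots,v^l_{b_l}$ be given by Lemma 17 with parameters $(\alpha_l,b_l)$. Pad both halves with zeros, so that all vectors lie in one space $\mathbb R^{2k}$ with $k=\mathcal O(r^{3/4})$. Their squared norms are at most $\Gamma_l=A_0\,l\,b_l^{\alpha_l}$, for an absolute constant $A_0\ge1$. Set

$$a_1=1,\qquad a_{l+1}=\frac{\epsilon_la_l}{12\Gamma_l},\qquad E_l=\frac{2\Gamma_l}{a_l^2}.$$

Give each $i$-th child $I$ at level $l$ the vector $u_I=\sqrt{2/E_l}\,v^l_i$. Since $\|u_I\|\le a_l$, Lemma 16 applies to the tree of internal nodes. Its error at level $l$ is $2\epsilon_l/E_l$. Since $\sum_la_l\le2$, we have $\|P_I\|,|\chi_I|\le2$.

Lemma 16 at level $1$ gives $|F|\le2$, so $|g|\le E_l$. At level $l$, it gives the claims for $I=J_l$ and for the siblings of $J_l$.

Suppose $I<J_l$ and their paths first differ at level $j<l$. Then $g\ge(1-\epsilon_j)E_l/E_j$. This is at least $1$, because $E_l\ge2/(a_ja_{j+1})=12E_j/\epsilon_j$. The case $I>J_l$ is symmetric.

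Finally, (3) gives

$$\alpha_{l+1}N_{l+1}\ge2^{-1/4}\cdot\tfrac85\,\alpha_lN_l\ge\tfrac43\,\alpha_lN_l .\tag{13}$$

Therefore $\log_2E_l\le2\sum_{j\le l}\alpha_jN_j+\mathcal O(l^2)\le8\alpha_lN_l+\mathcal O(l^2)$. ∎

### A.2 Proof of Lemma 6

By (3), $\log_2b_l\ge\frac38N_l$ and $N_{l+1}-2N_l\le1-20\alpha_lN_l$. With (4) and $\alpha_l\le1/50$, this shows that both

$$E_l/b_l\qquad\text{and}\qquad 8^lE_l^2\,n_{l+1}/n_l^2$$

are at most $2^{\mathcal O(l^2)-4\alpha_lN_l}$. By (13), $\alpha_lN_l\ge\frac1{50}(4/3)^{l-1}$. Hence both sequences have sum $\mathcal O(1)$, uniformly in $r$ and $\nu$.

Equation (5) gives

$$n_{l-1}h_{l-1}=n_lh_l\,\frac{1+4\epsilon_l+2E_l/b_l}{1-2\epsilon_l}.$$

Since $n_rh_r=1/2$, we obtain $1/2\le n_lh_l\le\mathcal O(1)$ for all $l$. Thus $\mu_l=\mathcal O(1/n_l)$ and $1/\sigma_l\le2^{l+2}n_l$.

Let $\gamma_l$ be the largest value of $\|\nabla_\theta z_I\|^2$ at level $l$. We have $\gamma_0=h_0^2=\mathcal O(1)$ and $\gamma_r=0$. For the other levels, (6) gives $\gamma_l=\mathcal O(4^lE_l^2/n_l^2)$. Each $H_l$ is convex and $(1/\sigma_l)$-smooth. So $L(\cdot,y)$ is convex, with smoothness constant at most

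$$\sum_{l=1}^r\frac{2(\gamma_{l-1}+\gamma_l)}{\sigma_l}=\mathcal O\Bigl(n_1+\sum_{l=1}^{r-1}8^lE_l^2\frac{n_{l+1}}{n_l^2}\Bigr)=\mathcal O(2^\nu).\qquad∎$$

### A.3 Proof of Lemma 7

Starting from $z_x=c_x$, the equations in (8) prescribe values $z_{x_l}=c_{x_l}+\tau_l$. Here $\tau_r=0$ and

$$|\tau_{l-1}|\le(b_l-1)s_l/2+|\tau_l|+\sigma_l .$$

By (5) and induction, $|\tau_l|\le h_l$.

Set $\xi_0=\tau_0/h_0$. If $r>1$, let $J=x_{r-1}$ and $p=P_J$, and define $\xi_l$ for $l\in[r-1]$ by

$$2^{l+2}\xi_l=\frac2{E_l}\Bigl(\frac{\tau_l}{\mu_l}-g(x_l,J)\Bigr)-\chi_J .$$

The right side has absolute value at most $\frac12+\frac18+2$. Thus $|\xi_l|\le2^{-l}$ for all $l$, and $\|\theta\|^2\le4+\frac43<(5/2)^2$. For $I$ at level $l\in[r-1]$, equation (6) becomes

$$z_I=c_I+\tau_l+\mu_l\bigl(g(I,J)-g(x_l,J)\bigr).$$

In particular, the equations in (8) hold.

We check the inequalities for $I<x_l$. The other side is symmetric. For $l<r$, Lemma 3 and $\mu_l=2h_l+2\sigma_l$ give

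$$z_I\ge c_I+h_l,\tag{14}$$

$$z_I\le c_I+h_l+\sigma_l+\mu_lE_l,\tag{15}$$

and, if $I$ is a sibling of $x_l$ at $\Delta$ places from it,

$$z_I\le c_I+\tau_l+\Delta\mu_l+2\sigma_l .\tag{16}$$

Bounds (15) and (16) also hold for $l=r$, where $z_I=c_I$.

If $I$ is such a sibling, its parent is $x_{l-1}$, so $z_{I^-}\ge c_I+\Delta s_l+\tau_l-\sigma_l$. By (16),

$$\delta_I\ge4\Delta\sigma_l-3\sigma_l\ge\sigma_l .$$

Otherwise $l\ge2$ and $I^-<x_{l-1}$. By (14) and (5),

$$z_{I^-}\ge c_{I^-}+h_{l-1}\ge c_I+s_l/2+\mu_lE_l .$$

Then (15) gives $\delta_I\ge s_l/2-h_l-\sigma_l=2\sigma_l$. ∎

### A.4 Proof of Theorem 8

Fix $\theta$, and write $z=z(\theta)$ and $\hat t=\hat t(\theta)$. For a leaf $y$, put $V_y=\sum_l(\delta_{y_l}(z)-\sigma_l)_+$.

*Step 1: the link.* We show that

$$(y-\hat t)_+\le nU_y,\qquad(\hat t-y)_+\le nV_y\qquad\text{for }y\in\{w,\dots,Kw\}.\tag{17}$$

Let $S_l=\sum_{j=l}^r\sigma_j$. Since $s_l/2\ge h_l+\sigma_l$, downward induction in (5) gives $|c_y-c_{y_l}|\le h_l-h_r-S_{l+1}$. Consecutive leaves whose paths first differ at level $l$ therefore have centers at least $1/n+2S_l$ apart.

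Now let $y'<y$ be any leaves whose paths first differ at level $l$. Some consecutive pair between them also first differs at level $l$. Hence $c_y-c_{y'}\ge(y-y')/n+2S_l$. Telescoping along the two paths from their last common ancestor gives

$$U_y+V_{y'}\ge c_y-c_{y'}-2S_l\ge(y-y')/n .$$

So $y-nU_y\le y'+nV_{y'}$, which is also trivially true for $y\le y'$. The definition of $\hat t$ now yields (17).

*Step 2: the surrogate regret.* Transfer the label distribution to the leaves $w,\dots,Kw$, and use the notation of Section 3.3. For $I$ at level $l\ge1$, put

$$\Psi_I(u)=H_l(u)+\tfrac12\sigma_lf_I^2-f_Iu\ge0 .$$

By (7) and telescoping, $\sum_I\eta(I)f_I\delta_I(z)=\sum_y\eta_yf_y(z_\varnothing-c_y)$, which does not depend on $z$. The risk of $\mathcal T$ is therefore $\sum_I\eta(I)\Psi_I(\delta_I(z))$ plus a constant.

Every term of this sum vanishes at an equilibrium. By Lemma 7, the ball of radius $5/2$ contains a minimizer of $R_L$, and

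$$\mathtt{Regret}_L(\theta,\eta)=\sum_I\eta(I)\Psi_I(\delta_I(z)).$$

Taking $f=\pm1$ in the definition of $H_l$, and using $\Psi_I\ge0$, we get

$$\Psi_I(u)\ge(1+f_I)(-u-\sigma_l)_++(1-f_I)(u-\sigma_l)_+ .$$

Define

$$\Xi(t)=\sum_y\eta_y\bigl[(1+f_y)(y-t)_++(1-f_y)(t-y)_+\bigr].$$

By (7) and (17),

$$\mathtt{Regret}_L(\theta,\eta)\ge\sum_y\eta_y\bigl[(1+f_y)U_y+(1-f_y)V_y\bigr]\ge\Xi(\hat t)/n .$$

*Step 3: the target regret.* Since $\sum_y\eta_yf_y=0$, we have $\Xi(t)=\sum_y\eta_y(|t-y|-|x-y|)$. Rounding $\hat t$ to a nearest point of $\{w,\dots,Kw\}$ at most doubles each term in the definition of $\Xi$. Therefore

$$wm\,\mathtt{Regret}_\ell(\varphi(\theta),\eta)=\Xi(w\varphi(\theta))\le2\,\Xi(\hat t)\le2n\,\mathtt{Regret}_L(\theta,\eta).$$

As $w\ge n/(2K)$ and $m\ge K/2$, inequality (1) holds with $C=8$. Lemma 6 gives the smoothness constant. ∎

### A.5 Proof of Lemma 9

Let $\bar\eta$ be uniform on $\{a',b'\}$, let $\eta$ be supported on $[a',b']$, and put $\eta_\gamma=(1-\gamma)\bar\eta+\gamma\eta$ for $\gamma\in(0,1)$. A median of $\eta$ is also a median of $\bar\eta$. The target regret is thus affine along this segment, and

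$$\mathtt{Regret}_\ell(t,\eta_\gamma)\ge\gamma\,\mathtt{Regret}_\ell(t,\eta)\qquad\text{for every }t .$$

Let $\theta_\gamma$ minimize $L_{\eta_\gamma}$ on $M$. For $\theta\in M'$ we have $L_{\bar\eta}(\theta)\le L_{\bar\eta}(\theta_\gamma)$. Applying (9) to $\eta_\gamma$ and dividing by $\gamma$ gives

$$m\,\mathtt{Regret}_\ell(\varphi(\theta),\eta)\le L_\eta(\theta)-L_\eta(\theta_\gamma).$$

As $\gamma\to0$, a subsequence of $\theta_\gamma$ converges to a minimizer of $L_{\bar\eta}$ on $M$, that is, to a point of $M'$. This proves (9) for $M'$. ∎

### A.6 Proof of Lemma 10

Every admissible pair satisfies

$$b-a\le\max_ML_a-\min_ML_a .\tag{18}$$

Indeed, take $\theta$ minimizing $L_b$ on $M$, add (9) for the point masses at $a$ and $b$, and use $|t-a|+|t-b|\ge b-a$. The set $\Theta$ contains a global minimizer of $L_1$. Thus (18) for $(\Theta,[1,K])$ and smoothness give $m\le\Lambda/2$.

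Put $n=b-a$ and $q=\lfloor\Lambda/(2n)\rfloor+2$. Since $n\le\Lambda/2$, we have $q\le3\Lambda/(2n)$. The hypothesis gives $n/q\ge2$, so

$$n':=\lfloor n/q\rfloor\ge n^2/(3\Lambda).$$

Let $y_j=a+jn'$ for $0\le j\le q$. Apply Lemma 9 repeatedly to define the following sets:

- $X_0$ is the restriction of $M$ to $[y_0,b]$;
- $X_j$ is the restriction of $X_{j-1}$ to $[y_j,b]$, for $1\le j<q$;
- $Y_j$ is the restriction of $X_{j-1}$ to $[y_{j-1},y_j]$, for $1\le j\le q$.

All these intervals have length at least $n'$. It suffices to show that one of the sets has smaller dimension than $M$. Suppose otherwise, and take all gradients within the affine hull of $M$.

On a restriction to $[a',b']$, the convex functions $L_{a'}$ and $L_{b'}$ have constant sum, so both are affine there. Since the set has full dimension, their gradients are constant and opposite on its relative interior. By continuity, the same holds on the whole set.

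Let $-v$ be the gradient of $L_b$ on $X_0$. Since $X_j\subseteq X_0$, we get $\nabla L_{y_j}=v$ on $X_j$. Since $Y_j\subseteq X_{j-1}$, we then get

$$\nabla L_{y_{j-1}}=v\quad\text{and}\quad\nabla L_{y_j}=-v\qquad\text{on }Y_j .$$

Choose $\theta_j\in Y_j$. For $1\le j<q$, inequality (2), applied to $L_{y_j}$ on the affine hull of $M$, gives

$$\langle v,\theta_{j+1}-\theta_j\rangle\ge2D^2\|v\|^2/\Lambda .$$

Summing yields $D\|v\|\ge2(q-1)D^2\|v\|^2/\Lambda$. On the other hand, (18) for $X_0$ gives $D\|v\|\ge n$. Hence $q-1\le\Lambda/(2n)$, contrary to the choice of $q$. ∎

### A.7 Proof of Theorem 11

Suppose $3\kappa\le m^{1/(2^d-1)}$, and put $m_j=m(3\kappa)^{1-2^j}$. We showed that $m\le\Lambda/2$, that is, $\kappa\ge2$. Hence

$$m=m_0\ge m_1\ge\dots\ge m_d\ge1,\qquad m_{j+1}=m_j^2/(3\Lambda).$$

Starting from $(\Theta,[1,K])$, we can therefore apply Lemma 10 repeatedly, keeping an interval of length at least $m_j$ after $j$ steps. After at most $d$ steps we reach an admissible pair whose set is a single point. This contradicts (18).

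The link entered only through the two inequalities for the target regret used in Lemma 9 and in (18). Both hold for every real prediction and are preserved by expectation. ∎

### A.8 Proof of Theorem 12

The lower bound is Theorem 11. For the upper bound, (3) gives $N_r\ge\nu\Pi_r$, where

$$\Pi_r=2^{r-1}\prod_{l<r}\bigl(1-\tfrac15l^{-1/4}\bigr)\ge2^{\,r-\mathcal O(r^{3/4})}.$$

With $\nu=\lceil\Pi_r^{-1}\log_2K\rceil$ we have $n\ge K$, and Theorem 8 gives $\kappa=\mathcal O(K^{1/\Pi_r})$.

The dimension is at most $r+A_1r^{3/4}$ for an absolute constant $A_1$, and it equals $1$ when $r=1$. Given $d$, take $r=\max\{1,\lfloor d-A_1d^{3/4}\rfloor\}$ and leave any surplus coordinates unused. This proves the upper bound. The case $r=1$ gives $\kappa^*(K,1)=\mathcal O(K)$.

The construction has conditioning at most $2A$ once $d-Ad^{3/4}\ge\log_2\log_2K$. Conversely, conditioning at most $\kappa$ requires $2^d>\log(K-1)/\log(3\kappa)$. These two facts give the stated dimension. ∎

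## B Deferred Proofs in Section 4

### B.1 Proof of Proposition 13

For $t\in[m]$, the function $y\mapsto m(\ell(t+1,y)-\ell(t,y))$ equals $1$ for $y\le t$ and $-1$ otherwise. These $m$ functions are linearly independent. They lie in the span of the $d$ coordinates of $\rho$, so $d\ge m$.

For $d=m$, take $\rho(y)_j=m^{-1/2}\operatorname{sign}(y-j-\frac12)$, $\ell^\rho(t)=-\rho(t)/2$, and $c=1/2$. Use the negentropy $\frac12\|\cdot\|^2$. Up to affine terms, the loss of [4] is the conjugate of the $1$-strongly convex function

$$p\mapsto\tfrac12\|p\|^2-\min_t\langle p,\ell^\rho(t)\rangle .$$

Hence $\beta=1$ [8, Proposition 12.60]. For a median $x$, the score $\mathbb E_\eta\rho(y)-\ell^\rho(x)$ is a subgradient of this function at $\mathbb E_\eta\rho(y)$, so it minimizes the risk. Its norm is at most $3/2$, which gives $D=3$.

By [4, Section 3.3], each score determines a distribution $\pi$ on $[K]$ such that $\sum_t\pi_t\mathtt{Regret}_\ell(t,\eta)\le\mathtt{Regret}_L(\theta,\eta)$ for all $\eta$. Predict the label nearest to the mean of $\pi$. Jensen's inequality and the rounding argument of Appendix A.4 give $C=2$. ∎

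### B.2 Proof of Corollary 14

For each label $y'$, the numbers $\frac12+\frac m2(\ell'(t+1,y')-\ell'(t,y'))$, $t\in[m]$, are non-decreasing and lie in $[0,1]$. They are thus the cumulative probabilities of a distribution $\pi^{y'}$ on $[K]$. Comparing increments in $t$ shows that $\ell'(t,y')-R_\ell(t,\pi^{y'})$ does not depend on $t$.

Set $L'(\theta,y')=R_L(\theta,\pi^{y'})$ and keep the link. The regrets of $\ell'$ and $L'$ at $\eta'$ equal those of $\ell$ and $L$ at $\sum_{y'}\eta'_{y'}\pi^{y'}$. The constants $C,\beta,D$ are therefore preserved. ∎

### B.3 Proof of Corollary 15

Restricting the labels to a uniform grid of $K$ points preserves $C,\beta,D$. Theorem 11 for real-valued links then gives a contradiction as $K\to\infty$.

For the second claim, round each label to the uniform grid with $K=\lceil1/\varepsilon\rceil+1$ points. This changes every target risk by at most $\varepsilon/2$, and hence every target regret by at most $\varepsilon$. Apply Theorem 12 to the rounded labels. ∎
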